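# On Orthogonal Solutions and Stable Pairs of Directions

Claude

*Autonomous unpublished manuscript*

Witzgall proved that complementary polar conical sets which meet a closed convex cone and its dual possess orthogonal solutions, provided their directions of infinity are stable. This is a theorem on linear complementarity problems with a skew-symmetric matrix. We extend it to every matrix that is copositive on a closed convex cone in $\mathbb R^n$, under the usual sign condition on the constant vector. At the same time, stability is replaced by a strictly weaker condition on pairs of directions. The result also contains the copositive existence theorem for polyhedral cones. Even for linear manifolds, no weaker condition on the cone and the pair suffices; if feasibility is assumed, the only further case is one in which all feasible points are solutions. A refinement of the hypotheses is necessary and sufficient for positive semidefinite matrices.

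Key words: Complementarity; convex cones; copositive matrices; duality; orthogonality; stability.

## 1. Introduction

Let $C$ and $K$ be closed convex cones in $\mathbb R^n$. We write $C^p=\{Y\mid Y^TX\le 0\text{ for all }X\in C\}$ for the polar and $C^*=-C^p$ for the dual of $C$. Following Witzgall [1], we call $F=P+C$ and $G=Q+C^p$ *complementary polar conical sets*. Vectors $U,V$ are *orthogonal solutions* of $F,G$ with respect to $K$ if

$$U\in F\cap K,\qquad V\in G\cap K^*,\qquad U^TV=0=(U-P)^T(V-Q). \tag{1}$$

Their existence means that two dual conic linear programs attain their optima without a gap. The *directions of infinity* of $F$ and $G$ form the cones

$$D_F=\{D\in C\cap K\mid Q^TD=0\},\qquad D_G=\{E\in C^p\cap K^*\mid P^TE=0\}.$$

A point $D\in K$ is *stable in* $K$ if $K+\mathbb RD$ is closed. The main result of [1] is

**THEOREM S:** *Let $F\cap K$ and $G\cap K^*$ be nonempty. Let each point of $D_F$ be stable in $C$ and in $K$, and each point of $D_G$ in $C^p$ and in $K^*$. Then (1) can be solved.*

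A footnote in [1] adds that it is enough to test directions in the relative interiors of $D_F$ and $D_G$.

Our aim is to find the exact form of this stability hypothesis, and to prove the theorem for a class of problems which are no longer convex. Given an $n\times n$ matrix $M$ and a vector $B$, we call $X$ an *orthogonal solution of* $(K,M,B)$ if

$$X\in K,\qquad MX+B\in K^*,\qquad X^T(MX+B)=0. \tag{2}$$

This is the linear complementarity problem over $K$. Let $H$ be the set of orthogonal solutions of $(K,M,0)$. The *sign condition* is

$$B^TD\ge 0\quad\text{for all }D\in H. \tag{3}$$

The *directions of infinity* are the $D\in H$ with $B^TD=0$, the zero vector included. They need not form a convex set. The matrix $M$ is *copositive* on $K$ if $X^TMX\ge0$ for $X\in K$. It is *copositive plus* if, in addition, $(M+M^T)X=0$ whenever $X\in K$ and $X^TMX=0$.

With $Y=Q-V$, problem (1) is the special case of (2) given by

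$$\text{the cone }K\times C^*,\qquad M(U,Y)=(-Y,U),\qquad B=(Q,-P). \tag{4}$$

Here $M$ is skew-symmetric, and (3) reads

$$Q^TD\ge0\ \text{ for } D\in C\cap K,\qquad P^TE\ge 0\ \text{ for } E\in C^p\cap K^*. \tag{5}$$

This holds if $F$ meets $K$ and $G$ meets $K^*$. For instance, $V\in G\cap K^*$ gives $Q^TD=V^TD-(V-Q)^TD\ge0$. Under (5), the directions of infinity of (4) are the vectors $(D,-E)$ with $D\in D_F$, $E\in D_G$.

For copositive $M$, condition (3) is known to imply solvability in two main situations. In the first, $K$ is polyhedral. This result grew out of Lemke's work [2]; see [3, Theorem 3.8.6] and [4] for the orthant. In the second, $K$ is arbitrary but zero is the only direction of infinity; see [6], which also treats nonlinear maps. Gowda and Seidman [5] deduced solvability from feasibility for copositive plus operators under supplementary hypotheses, and showed that in finite dimensions only polyhedral cones need no such hypotheses. For problem (1) itself there are closedness criteria [7–11], to which we return in section 5.

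Theorem C below contains both of the two situations, as well as Theorem S. We know of no earlier theorem which does so. The proof in [1] factors out the linear hull of the directions of infinity. For a copositive matrix that step changes the problem, so a different argument is required.

## 2. Propositions

A *complementary pair* of $K$ consists of $D\in K$ and $E\in K^*$ with $D^TE=0$. We call it a *stable pair* if

$$\overline{K+\mathbb RD}\cap E^\perp\subseteq K+\mathbb RD,\qquad \overline{K^*+\mathbb RE}\cap D^\perp\subseteq K^*+\mathbb RE. \tag{6}$$

Thus closedness is demanded only at points orthogonal to the other member of the pair. The condition is related to the tangential exposure of Roshchina and Tunçel [12], which compares the tangent cone of a face with that of $K$ inside the linear hull of the face.

If $D$ is stable in $K$ and $E$ is stable in $K^*$, then (6) holds. In particular, all complementary pairs of a polyhedral cone are stable, and $(0,0)$ is always stable. The definition is symmetric: $(D,E)$ is stable for $K$ exactly if $(E,D)$ is stable for $K^*$.

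Stable pairs of cones $K_i$ combine to a stable pair of their product $K$. Indeed, $X_i+\theta D_i\in K_i$ remains true as $\theta$ grows, so $K+\mathbb RD$ is the product of the cones $K_i+\mathbb RD_i$. On its closure, $E^TX$ is a sum of nonnegative terms $E_i^TX_i$, and it vanishes only if they all do.

Our main result is

**THEOREM C:** *Let $M$ be copositive on $K$, and let $B$ satisfy (3). If $(D,MD)$ is a stable pair for every direction of infinity $D$, then $(K,M,B)$ has an orthogonal solution.*

*If $M$ is copositive plus, the directions of infinity form a convex cone, and it suffices that $(D,MD)$ be stable for one $D$ in its relative interior.*

Apply the second statement to (4), where $M(D,-E)=(E,D)$. The remarks on symmetry and products then give the following sharpening of Theorem S and its footnote.

**THEOREM T:** *Let $F,G$ satisfy (5), and let $D,E$ lie in the relative interiors of $D_F,D_G$. If $(D,E)$ is a stable pair of $K$ and $(D,-E)$ is a stable pair of $C$, then $F,G$ possess orthogonal solutions.*

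To see that the sharpening is proper, consider

$$K_1=\{(x,y,z)\ge 0\mid z^2\le xy\},\qquad K_1^*=\{(u,v,w)\mid u,v\ge0,\ w\ge-2\sqrt{uv}\},$$

and let $e_1,e_2,e_3$ be the unit vectors. Then

$$K_1+\mathbb Re_1=\{y>0,\ z\ge0\}\cup\{y=z=0\},\qquad K_1^*+\mathbb Re_3=\{u,v\ge0\}.$$

The point $e_1$ is not stable in $K_1$, but the pair $(e_1,e_3)$ is stable. Now take

$$K=K_1\times K_1^*,\qquad C=\operatorname{span}\{(e_1,0),(0,e_3),(e_2,-e_2)\},\qquad P=Q=(e_2,0). \tag{7}$$

We have $P\in K$ and $Q\in K^*$. The cone $D_F$ is generated by $(e_1,0),(0,e_3)$, and $D_G$ by $(e_3,0),(0,e_1)$. Theorem T applies with $D=(e_1,e_3)$ and $E=(e_3,e_1)$, although $D$ is not stable in $K$ and $E$ is not stable in $K^*$.

For a nonconvex example take $K_1$ and $M(x,y,z)=(y-z,\,-z,\,x+y)$. The quadratic form is $xy$, so $M$ is copositive but not copositive plus. The set $H$ is the union of the rays through $e_1$ and $e_2$. The corresponding pairs are $(e_1,e_3)$ and $(e_2,e_1+e_3)$. The second is stable too, because

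$$\overline{K_1+\mathbb Re_2}\cap(e_1+e_3)^\perp=\mathbb Re_2,\qquad K_1^*+\mathbb R(e_1+e_3)=\{v\ge0\}.$$

Theorem C therefore covers every $B$ satisfying (3).

We shall derive Theorem C from a more flexible statement. Put $\Omega=K\times K^*$. For $Z=(X,Y)$ and $Z'=(X',Y')$ define

$$[Z,Z']=X^TY'+X'^TY.$$

This symmetric form is nonnegative on $\Omega\times\Omega$. Write $\hat X=(X,MX)$ and $\tilde B=(0,B)$. Then $X$ solves (2) exactly if $Z=\hat X+\tilde B$ satisfies $Z\in\Omega$ and $[Z,Z]\le0$.

A subspace $N$ is *neutral* if $(M+M^T)Y=0$ and $B^TY=0$ for all $Y\in N$. Equivalently,

$$[\hat Y,\hat X+\tau\tilde B]=0\qquad\text{for all }Y\in N,\ X\in\mathbb R^n,\ \tau\in\mathbb R. \tag{8}$$

Let $\hat N=\{\hat Y\mid Y\in N\}$, and for $D\in H$ put

$$\Omega_D=\Omega+\hat N+\mathbb R\hat D .$$

We call $D$ *stable modulo* $N$ if $\Omega_D$ contains every point $Z=\hat X+\tau\tilde B$ of its closure for which

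$$\tau\ge0,\qquad [Z,\hat D]=0,\qquad [Z,Z]\le0,\qquad B^TX\le0. \tag{9}$$

As in Pataki's criteria [9, 10], only points formed from the data are tested. If $N\ne\{0\}$, the condition is a restriction even for $D=0$.

**THEOREM N:** *Let $M$ be copositive on $K$, let $B$ satisfy (3), and let $N$ be a neutral subspace. If every direction of infinity is stable modulo $N$, then $(K,M,B)$ has an orthogonal solution.*

The same argument carries two basic facts of the polyhedral theory over to other cones, with no copositivity at all. The second is the alternative between a solution and a ray which underlies Lemke's method [2, 13].

**THEOREM L:** *Let $M$ be any matrix such that $(D,MD)$ is a stable pair for every $D\in H$.*

(i) *The vectors $B$ for which $(K,M,B)$ has an orthogonal solution form a closed set.*

(ii) *Let $J$ be an interior point of $K^*$ such that zero is the only orthogonal solution of $(K,M,J)$. If $(K,M,B)$ has no orthogonal solution, then $(K,M,B+\lambda J)$ has a half-line of them for some $\lambda>0$.*

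## 3. Sharpness

Fix $K$ and a complementary pair $(D,E)$. Consider complementary orthogonal linear manifolds $F=P+L$ and $G=Q+L^\perp$, so that $C=L$ is a subspace. Call them *admissible* if they satisfy (5) and if $D,E$ lie in the relative interiors of $D_F,D_G$.

**THEOREM O:** (i) *All admissible $F,G$ possess orthogonal solutions if and only if $(D,E)$ is a stable pair.*

(ii) *All admissible $F,G$ which meet $K,K^*$, respectively, possess orthogonal solutions if and only if $(D,E)$ is a stable pair or the faces $K\cap E^\perp$ and $K^*\cap D^\perp$ are orthogonal to each other.*

In the last case, any $U\in F\cap K$ and $V\in G\cap K^*$ are orthogonal solutions. Apart from this case, (6) is thus the weakest condition on $K,D,E$ under which Theorem S remains true.

The second statement of Theorem C does not extend to all copositive matrices, even when the directions of infinity form a convex cone. Take $K_1$, $M(x,y,z)=(0,z,0)$ and $B=-e_3$. The quadratic form is $yz$, and $H=\{x,y\ge0,\ z=0\}$ is orthogonal to $B$. For $D$ in the relative interior of $H$ we have $MD=0$ and $K_1+\mathbb RD=\{z\ge0\}$, so the pair is stable. Yet $MX+B=(0,z,-1)$ never belongs to $K_1^*$. The hypothesis of Theorem C fails here at the pair $(e_1,0)$.

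## 4. Proofs

Besides elementary convexity we use the theorem of Hartman and Stampacchia [14]: *if $\Sigma\subseteq\mathbb R^n$ is nonempty, compact and convex, and $f:\Sigma\to\mathbb R^n$ is continuous, then some $X\in\Sigma$ satisfies $f(X)^T(X'-X)\ge0$ for all $X'\in\Sigma$.*

The central step turns approximate solutions, which may be unbounded, into an exact one. We expand the sequence in directions of decreasing order of growth. Such expansions are familiar in convex analysis; see [16]. The point here is that stability lets us choose each successive direction in $H$, and that inequality (12) forces these directions to be orthogonal for the form $[\cdot,\cdot]$.

**LEMMA:** *Let $M$ be any matrix and $N$ a neutral subspace. Let $S\in N^\perp$ satisfy $S^TD\ge0$ for all $D\in H$. Assume that each $D\in H$ with $S^TD=0$ is stable modulo $N$, where the last condition of (9) is read as $S^TX\le0$. Suppose that $X_k\in\mathbb R^n$ and $\Delta_k\in N^\perp$ satisfy $\Delta_k\to0$ and*

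$$S^TX_k\le0,\qquad Z_k:=\hat X_k+\tilde B+(0,\Delta_k)\in\overline{\Omega_0},\qquad [Z_k,Z_k]\le0 .$$

*Then $(K,M,B)$ has an orthogonal solution. If $N=\{0\}$ and the $X_k$ are unbounded, it has a half-line of orthogonal solutions.*

PROOF: We pass to subsequences without changing notation. Suppose we have found $D_1,\dots,D_r\in H\cap S^\perp$, linearly independent modulo $N$, such that

$$[\hat D_i,\hat D_j]=0\quad\text{for all }i,j. \tag{10}$$

Put $N_r=N+\operatorname{span}\{D_1,\dots,D_r\}$. Suppose further that

$$X_k=Y_k+\sum_{i=1}^r t_{ki}D_i+X_k',\qquad Y_k\in N,\quad X'_k\in N_r^\perp,\quad \frac{t_{ki}}{s_k}\to+\infty, \tag{11}$$

where $s_k=1+\|X_k'\|$. For $r=0$ this is just an orthogonal decomposition. We show that either a solution exists or $r$ can be increased. Since $r\le n$, this proves the first assertion.

Let $D=D_1+\dots+D_r$. By (10), $D\in H\cap S^\perp$. Both $\hat D_i$ and $\hat D-\hat D_i$ belong to $\Omega$, and therefore $\Omega_D=\Omega+\hat N_r$. Put

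$$Z_k'=\hat X_k'+\tilde B+(0,\Delta_k).$$

Then $Z'_k\in\overline{\Omega_D}$, and $\|Z_k'\|\le cs_k$ for some constant $c$.

The linear function $[\hat D_i,\cdot]$ is nonnegative on $\Omega$ and zero on $\hat N$, so it is nonnegative on $\overline{\Omega_0}$. With (10) this gives

$$a_{ki}:=[\hat D_i,Z_k']=[\hat D_i,Z_k]\ge0 .$$

By (8), (10) and $\Delta_k\in N^\perp$,

$$0\ge[Z_k,Z_k]=[Z_k',Z_k']+2\sum_{i=1}^r t_{ki}a_{ki}. \tag{12}$$

For large $k$ all $t_{ki}$ are positive. Hence $[Z'_k,Z'_k]\le0$. Since $|[Z_k',Z_k']|\le\|Z_k'\|^2$, we also obtain

$$0\le \frac{a_{ki}}{s_k}\le\frac{c^2s_k}{2t_{ki}}\to0 .$$

We may assume $X_k'/s_k\to X$ and $1/s_k\to\tau\ge0$. Then $Z'_k/s_k$ tends to $Z=\hat X+\tau\tilde B$, and

$$Z\in\overline{\Omega_D},\qquad [Z,\hat D_i]=0\ \text{ for all } i,\qquad [Z,Z]\le0,\qquad S^TX\le0 .$$

As $D$ is stable modulo $N$, there are $Y\in N$ and $\theta\in\mathbb R$ such that $X^\circ=X+Y+\theta D$ satisfies

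$$Z^\circ:=\hat X^\circ+\tau\tilde B\in\Omega .$$

By (8) and (10), $[Z^\circ,Z^\circ]=[Z,Z]\le0$ and $[Z^\circ,\hat D_i]=0$ for all $i$. If $\tau>0$, then $X^\circ/\tau$ is an orthogonal solution.

Let $\tau=0$. Then $s_k\to\infty$, and $X$ is a unit vector in $N_r^\perp$. The vector $D_{r+1}:=X^\circ$ belongs to $H$ but not to $N_r$, and it extends (10). Moreover $0\le S^TD_{r+1}=S^TX\le0$. Write

$$X_k'=\sigma_kX+X_k'',\qquad X_k''\perp X .$$

Then $X_k''\in N_{r+1}^\perp$, $\sigma_k/s_k\to1$ and $(1+\|X_k''\|)/s_k\to0$. Substitute $X=D_{r+1}-Y-\theta D$ in (11). The coefficient of $D_i$ becomes $t_{ki}-\theta\sigma_k$ for $i\le r$, and that of $D_{r+1}$ is $\sigma_k$. Divided by $1+\|X''_k\|$, each of these tends to $+\infty$. Thus (11) holds for $r+1$.

For the second assertion, begin with a subsequence for which $\|X_k\|\to\infty$. The first step then has $\tau=0$, so the process ends with $r\ge1$ and $D\neq0$. Since $[Z^\circ,\hat D]=[\hat D,\hat D]=0$, all points $X^\circ/\tau+tD$ with $t\ge0$ are orthogonal solutions. —

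PROOF OF THEOREM N: We regularize in two stages, so that the errors are orthogonal to $N$. Let $\Pi$ be the orthogonal projection onto $N^\perp$. For $\varepsilon,\delta>0$ put

$$f(X)=MX+\varepsilon\Pi X+\delta X+B.$$

The complementarity problem for $f$ is solvable by a standard argument (compare [15]). Apply the theorem of Hartman and Stampacchia on $\{X\in K\mid\|X\|\le\rho\}$, where $\rho>\|B\|/\delta$. The resulting point has $f(X)^TX\le0$. By copositivity and $B\in N^\perp$,

$$\varepsilon\|\Pi X\|^2+\delta\|X\|^2\le-B^T\Pi X. \tag{13}$$

In particular $\|X\|<\rho$. So $X$ minimizes the linear function $X'\mapsto f(X)^TX'$ on all of $K$, which means that $f(X)\in K^*$ and $X^Tf(X)=0$.

Put $X'=\Pi X$. Since $X-X'$ lies in the neutral subspace $N$,

$$(X',\ MX'+\varepsilon X'+\delta X+B)\in\Omega_0,\qquad X'^T(MX'+\varepsilon X'+B)=-\delta\|X\|^2\le0 .$$

From (13), $\|X'\|\le\|B\|/\varepsilon$ and $\delta\|X\|^2\le\|B\|^2/\varepsilon$. Fix $\varepsilon=1/k$ and let $\delta\to0$. Then $\delta X\to0$, and the points $X'$ have a cluster point $X_k\in N^\perp$. With $\Delta_k=X_k/k$, and $Z_k$ as in the Lemma, we obtain

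$$Z_k\in\overline{\Omega_0},\qquad [Z_k,Z_k]\le0,\qquad \|\Delta_k\|\,\|X_k\|\le-B^TX_k .$$

The Lemma with $S=B$ finishes the proof, provided $\Delta_k\to0$.

Suppose instead that $\|\Delta_k\|\ge\eta>0$ along a subsequence. Then $\|X_k\|\to\infty$, and we may assume $X_k/\|X_k\|\to X$, where $B^TX\le-\eta$. The points $Z_k/\|X_k\|$ tend to $\hat X$, so $\hat X\in\overline{\Omega_0}$ and $[\hat X,\hat X]\le0$. The zero direction is stable modulo $N$. Hence $X+Y\in H$ for some $Y\in N$. But $B^T(X+Y)\le-\eta$, contrary to (3). —

PROOF OF THEOREM C: Let $D\in H$ and $E=MD$, and suppose $(D,E)$ is stable. We have

$$\Omega+\mathbb R\hat D=(K+\mathbb RD)\times(K^*+\mathbb RE).$$

For $Z=(X,Y)$ in the closure of this cone, both terms of $[Z,\hat D]=E^TX+D^TY$ are nonnegative. Therefore (6) gives

$$Z\in\overline{\Omega+\mathbb R\hat D},\quad [Z,\hat D]=0\quad\Longrightarrow\quad Z\in\Omega+\mathbb R\hat D. \tag{14}$$

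The first statement now follows from Theorem N with $N=\{0\}$.

If $M$ is copositive plus, the directions of infinity form the convex cone

$$\{X\in K\mid MX\in K^*,\ (M+M^T)X=0,\ B^TX=0\}.$$

Its linear hull $N$ is neutral. Let $D$ be a relative interior point whose pair is stable. For $Y\in N$ and large $\theta$, the vector $Y+\theta D$ is a direction of infinity, so $\hat Y\in\Omega+\mathbb R\hat D$. Thus

$$\Omega_{D'}=\Omega+\hat N=\Omega+\mathbb R\hat D$$

for every direction of infinity $D'$. By (8), every $Z=\hat X+\tau\tilde B$ satisfies $[Z,\hat D]=0$. So (14) shows that each $D'$ is stable modulo $N$, and Theorem N applies. —

PROOF OF THEOREM L: By (14), the Lemma is available with $N=\{0\}$ and $S=0$, whatever the constant vector may be. If $X_k$ solves $(K,M,B_k)$ and $B_k\to B$, take $\Delta_k=B_k-B$. This proves (i).

For (ii) we use the truncation of Eaves [13]. Apply the theorem of Hartman and Stampacchia to $MX+B$ on the compact set $\{X\in K\mid J^TX\le k\}$. The origin satisfies the added constraint strictly. Hence there is a Lagrange multiplier $\lambda_k\ge0$ such that the resulting point $X_k$ solves $(K,M,B+\lambda_kJ)$ and $\lambda_k(k-J^TX_k)=0$. As $(K,M,B)$ has no solution, $\lambda_k>0$ and $J^TX_k=k$.

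Suppose $\lambda_k\to\infty$ along a subsequence. The points $X_k/\lambda_k$ solve $(K,M,J+B/\lambda_k)$. They are bounded, for otherwise the Lemma would yield a half-line of solutions of $(K,M,J)$. Their cluster points solve $(K,M,J)$, so they tend to zero. Consequently $MX_k+B+\lambda_kJ$ is interior to $K^*$ for large $k$. Since it is orthogonal to $X_k\in K$, we get $X_k=0$, a contradiction.

We may thus assume $\lambda_k\to\lambda<\infty$. The $X_k$ are unbounded, so the Lemma gives a half-line of solutions of $(K,M,B+\lambda J)$. The hypothesis excludes $\lambda=0$. —

PROOF OF THEOREM O: Every complementary pair of a subspace is stable. So stability of $(D,E)$ is sufficient in both parts, by Theorem T. Further, each $U\in F\cap K$ has $E^TU=E^TP=0$, and each $V\in G\cap K^*$ has $D^TV=0$. If the two faces are orthogonal, any such $U,V$ therefore satisfy (1).

For necessity we run the reduction of [1] backwards. Assume that $(D,E)$ is not stable. Let $\Phi$ and $\Psi$ be the faces of $K$ and $K^*$ which contain $D$ and $E$ in their relative interiors. They are orthogonal to each other, and

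$$K+\mathbb RD=K+\operatorname{span}\Phi,\qquad K^*+\mathbb RE=K^*+\operatorname{span}\Psi .$$

Put

$$W=\Phi^\perp\cap\Psi^\perp,\qquad A=(K+\mathbb RD)\cap W,\qquad A'=(K^*+\mathbb RE)\cap W .$$

We record four facts.

(a) If $X\in A$ and $Y\in A'$, then $X^TY=(X+\theta D)^T(Y+\theta E)\ge0$, as one sees by taking $\theta$ large.

(b) Neither $A$ nor $A'$ contains a line. For if $\pm X\in A$, then $\theta D\pm X\in K$ for large $\theta$. Both points lie in the face $\Phi$, so $X\in W\cap\operatorname{span}\Phi=\{0\}$. The same argument applies to $A'$.

(c) A point of $\overline{K+\mathbb RD}\cap E^\perp$ has nonnegative products with $K^*\cap D^\perp\supseteq\Psi$. It is orthogonal to the relative interior point $E$ of $\Psi$, hence to all of $\Psi$. In particular $K\cap E^\perp\subseteq\operatorname{span}\Phi+A$, and likewise $K^*\cap D^\perp\subseteq\operatorname{span}\Psi+A'$. If these two faces are not orthogonal, then neither are $A$ and $A'$.

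(d) After exchanging the roles of $K$ and $K^*$ if necessary, there is $X\in W\setminus A$ with $X^TY\ge0$ for all $Y\in A'$. Indeed, take a point which violates the first inclusion of (6), remove its component in $\operatorname{span}\Phi$, and use (c). In particular $W\ne\{0\}$.

We shall choose $P,Q\in W$ and an orthogonal decomposition $W=L_0\oplus L_1$, and put

$$L=\operatorname{span}\Phi+L_0,\qquad L^\perp=\operatorname{span}\Psi+L_1 .$$

If $P\in A$, then $F$ meets $K$. If $Q\in A'$, then $G$ meets $K^*$. We have $D_F=\Phi$ and $D_G=\Psi$ as soon as

$$A\cap L_0\cap Q^\perp=\{0\},\qquad A'\cap L_1\cap P^\perp=\{0\}. \tag{15}$$

Orthogonal solutions, projected onto $W$, would give

$$U_0\in A\cap(P+L_0),\qquad V_0\in A'\cap(Q+L_1),\qquad U_0^TV_0=0 . \tag{16}$$

*Case 1: both $A$ and $A'$ span $W$.* Choose $P$ and $Q$ in their respective interiors in $W$. By (a), $Q$ is strictly positive on $A\setminus\{0\}$, and $P$ on $A'\setminus\{0\}$. So (15) holds, and $F,G$ are admissible and meet their cones. By (b), $P\ne0$, whence $Q^TP>0$.

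Take $X$ from (d), enlarge $P$ by a positive factor until $Q^T(P-X)>0$, and put $L_0=\mathbb R(P-X)$. In (16) we would have $U_0=X+t(P-X)$. Here $t>0$, since otherwise $X$ would lie on the segment from $U_0$ to $P$, and thus in $A$. But then

$$U_0^TV_0=X^TV_0+t\,Q^T(P-X)>0 .$$

So (16) is impossible.

*Case 2: one of the cones does not span $W$.* By symmetry let it be $A$, and let $A^\perp\neq\{0\}$ be its orthogonal complement in $W$. By (b) there is $Y\in A^\perp\setminus A'$. Choose $P$ in the relative interior of $A$. By (a), $A'\cap P^\perp\subseteq A^\perp$. Let $L_1$ be any algebraic complement of $A^\perp$ in $W$, and let $Q\in Y+L_1$.

Then $L_0\cap\operatorname{span}A=\{0\}$, and (15) holds. So does (5), because $K\cap L=\Phi$ and $F$ meets $K$. Hence $F,G$ are admissible. In (16) we would have $U_0=P$, and then

$$V_0\in A^\perp\cap(Y+L_1)=\{Y\}.$$

This contradicts $Y\notin A'$, and (i) is proved.

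If the two faces in (ii) are not orthogonal, (c) allows us first to pick $Q\in A'\setminus A^\perp$, and then to choose the complement $L_1$ so that it contains $Q-Y$. Now $G$ meets $K^*$ as well. This proves (ii). —

## 5. Closedness Criteria

Since Kretschmer [7], duality theorems for conic programs have been based on the closedness of linear images of cones. In problem (4), the subspace $N=Q^\perp\times P^\perp$ is neutral, and under (5) it contains all directions of infinity. Also $\hat N$ is the kernel of the map

$$\big((U,Y),(V,U')\big)\mapsto(U-U',\ Q^TU,\ V+Y,\ P^TY).$$

Thus $\Omega+\hat N$ is closed exactly if both cones

$$\{(U-U',\,Q^TU)\mid U\in K,\ U'\in C\},\qquad \{(V+Y,\,P^TY)\mid V\in K^*,\ Y\in C^*\} \tag{17}$$

are closed. In that event (5) and Theorem N give orthogonal solutions, which is the classical criterion.

Waksman and Epelman [8] derived closedness of linear images from stability of the points in the kernel. Pataki [9, 10] characterized closedness for the class of nice cones, and Liu and Pataki [11] did so for all closed convex cones. Theorem T is not obtained by verifying that the cones (17) are closed. If $C$ is a subspace, their closedness is equivalent to that of

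$$K+(C\cap Q^\perp)\qquad\text{and}\qquad K^*+(C^\perp\cap P^\perp).$$

In example (7), each of these two sums has the factor $K_1+\mathbb Re_1$, and neither is closed.

We finish by showing that Theorem N loses nothing for positive semidefinite matrices. In particular, every sufficient condition for (1) implies its hypotheses. We make no such claim for general copositive matrices.

**THEOREM D:** *Let $X^TMX\ge0$ for all $X\in\mathbb R^n$, and let $N=\ker(M+M^T)\cap B^\perp$. Then $(K,M,B)$ has an orthogonal solution if and only if (3) holds and all directions of infinity are stable modulo $N$.*

PROOF: Sufficiency is Theorem N. Conversely, let $X^\circ$ be a solution and put $Z^\circ=\hat X^\circ+\tilde B$. Then $[Z^\circ,Z^\circ]=0$, and by (8) the function $[Z^\circ,\cdot]$ is nonnegative on $\overline{\Omega_0}$. By semidefiniteness,

$$Y^TMY=0\quad\Longrightarrow\quad (M+M^T)Y=0\ \text{ and }\ [Z^\circ,\hat Y]=B^TY. \tag{18}$$

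Applied to $Y\in H$, this gives (3). It also shows that each direction of infinity $D$ lies in $N$, so that $\Omega_D=\Omega_0$.

Let $Z=\hat X+\tau\tilde B\in\overline{\Omega_0}$ satisfy (9), and put $Y=X-\tau X^\circ$. Then $\hat Y=Z-\tau Z^\circ$, and

$$0\le[\hat Y,\hat Y]=[Z,Z]-2\tau[Z^\circ,Z]\le0 .$$

Hence $Y^TMY=0$ and $\tau[Z^\circ,Z]=0$. By (18), $B^TY=[Z^\circ,Z]\ge0$. This number vanishes if $\tau>0$. If $\tau=0$, it vanishes because $B^TY=B^TX\le0$. So $Y\in N$, and $Z=\tau Z^\circ+\hat Y\in\Omega_0$. —
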